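# A Short Proof of the Sample Complexity of γ-IE Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The γ-IE strategies select a near optimal hypothesis by repeatedly sampling the one whose estimated utility, plus γ times its confidence radius, is largest. Fong (1995a) proved that all strategies with $\gamma\ge1$ obey one worst case bound on the number of samples. We give a shorter, direct proof. When estimates are measured from the current best one, a failed termination test exhibits two scores whose sum exceeds $\epsilon$. The largest score then exceeds $\epsilon/2$, and so does the radius of the sampled hypothesis. One line of arithmetic turns this into Fong's bound, with a slightly better constant.

## 1 Introduction

A learner that must choose among several hypotheses by noisy trials has to decide what to try next and when to stop. Favouring the hypotheses that look good keeps the trials cheap. The danger is that the others are neglected, so that the learner never has enough evidence to stop.

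The main theorem of Fong (1995a, Theorem 7) rules out this danger for the γ-IE family, which extends the interval estimation strategy of Kaelbling (1993). For every $\gamma\ge1$, the worst case sample bound of round-robin sampling also holds for γ-IE.

This paper proves that theorem from a single chain of inequalities. The idea is easiest to see for $\gamma=1$. The sampled confidence interval reaches highest, while its centre is no higher than that of the current leader. It therefore also reaches at least as low as the leader's interval. The termination test measures the distance from the bottom of the leader's interval to the top of a rival's, and this is at most the length of the sampled interval. So only long intervals are ever sampled. Dividing the estimates by $\gamma$ lets the same argument cover the whole family.

The sample bound uses no outside result. Hoeffding's inequality is needed only to show that the returned hypothesis is good.

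## 2 The Selection Problem

There are $k$ hypotheses $H_1,\dots,H_k$. Successive samples of $H_i$ reveal the terms of an independent, identically distributed sequence of *utilities*. These have unknown mean $\mu_i$ and lie in an interval of known length $\Delta_i>0$.

Fix $\epsilon>0$ and $0<\delta<1$. A hypothesis $H_i$ is *$\epsilon$-optimal* if $\mu_i\ge\max_j\mu_j-\epsilon$. An algorithm is *probably approximately optimal (PAO)* if it terminates and, with probability at least $1-\delta$, returns an $\epsilon$-optimal hypothesis (Greiner & Orponen 1991). Its *sample complexity* is the number of samples it draws.

## 3 A PAO Algorithm for Hypothesis Selection

### 3.1 The Algorithm and its Correctness

Let $A=\ln\frac{k\pi^2}{3\delta}$, which is positive. After $n_i\ge1$ samples of $H_i$, let $\hat\mu_i$ be their average, and define the *radius*

$$\epsilon_i=\Delta_i\sqrt{\frac{A/2+\ln n_i}{n_i}}. \tag{1}$$

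This is Fong's radius with its constants written out. Fong's algorithm is the following.

> **Algorithm GenHS:**
> **repeat**
>   sample the hypothesis chosen by the sampling strategy;
>   update its count, average and radius;
>   $g:=\operatorname{argmax}_h\hat\mu_h$;
> **until** $\epsilon_g+\epsilon_j-(\hat\mu_g-\hat\mu_j)\le\epsilon$ for all $j\ne g$;
> **return** $H_g$.

Ties are broken arbitrarily. As usual, an unsampled hypothesis has infinite radius, and the first $k$ rounds sample each hypothesis once.

The correctness argument is the standard one, also used by Fong. We include it for completeness.

**Proposition 1 (Hoeffding 1963)** *Let $\hat\mu$ be the average of $n$ independent, identically distributed random variables with mean $\mu$ and values in an interval of length $\Delta$. Then $\Pr(|\hat\mu-\mu|>t)\le2e^{-2nt^2/\Delta^2}$ for every $t>0$.*

**Proposition 2** *Under any sampling strategy, the probability that GenHS returns a hypothesis that is not $\epsilon$-optimal is at most $\delta$.*

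**Proof:** By proposition 1 and (1), the average of the first $n$ utilities of $H_i$ misses $\mu_i$ by more than its radius with probability at most $2e^{-A}/n^2=6\delta/(k\pi^2n^2)$. These bounds sum to $\delta$ over all $i$ and $n$. If no miss occurs, then at termination $\mu_j-\mu_g\le(\hat\mu_j+\epsilon_j)-(\hat\mu_g-\epsilon_g)\le\epsilon$ for every $j\ne g$. □

### 3.2 The γ-IE Strategy and its Sample Bound

> **γ-IE Strategy:** *Choose an $H_i$ for which $\hat\mu_i+\gamma\epsilon_i$ is largest.*

Fong's theorem bounds the sample complexity by $\sum_i m(i)$, where

$$m(i)=\frac{4\Delta_i^2}{\epsilon^2}\,\max\left\{\ln\frac{k\pi^2}{3\delta},\ 4\ln\frac{8\Delta_i^2}{\epsilon^2}\right\}.$$

We prove it in the following form.

**Theorem 3** *Let $\gamma\ge1$. On every run, GenHS with the γ-IE strategy samples each $H_i$ at most $\lceil\frac{15}{16}m(i)\rceil$ times.*

**Proof:** Consider any moment after the first $k$ rounds at which the termination test has failed for some $j$, and $H_i$ is chosen next. Give each hypothesis the *lag* $d_h=\hat\mu_g-\hat\mu_h\ge0$ and the *score* $s_h=\epsilon_h-d_h/\gamma$. Since $\hat\mu_h+\gamma\epsilon_h=\hat\mu_g+\gamma s_h$, the chosen $H_i$ has the largest score. Since $\gamma\ge1$,

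$$\epsilon_h-d_h\ \le\ s_h\ \le\ \epsilon_h. \tag{2}$$

As $d_g=0$, the failed test gives

$$\epsilon\ <\ \epsilon_g+(\epsilon_j-d_j)\ \le\ s_g+s_j\ \le\ 2s_i\ \le\ 2\epsilon_i. \tag{3}$$

Put $a=4\Delta_i^2/\epsilon^2$, so that $m(i)=\max\{aA,\ 4a\ln(2a)\}$. Square $\epsilon<2\epsilon_i$, substitute (1), and use $\ln x\le x/e\le2x/5$:

$$n_i\ <\ \frac{aA}{2}+a\ln(2a)+a\ln\frac{n_i}{2a}\ \le\ \frac{m(i)}2+\frac{m(i)}4+\frac{n_i}5. \tag{4}$$

So $H_i$ is sampled only while $n_i<\frac{15}{16}m(i)$. This also holds for its first sample, when $n_i=0$. □

The algorithm therefore terminates, is PAO by proposition 2, and draws at most $\sum_i\lceil m(i)\rceil$ samples. This is Fong's theorem, and $\gamma=1$ gives the result for interval estimation (Fong 1995a, Theorem 6).

The original statement leaves the rounding implicit. Some rounding is unavoidable, because $\sum_i m(i)\to0$ as $\epsilon\to\infty$, while GenHS always draws a sample. Theorem 3 gives the unrounded bound $m(i)$ whenever $m(i)\ge16$, since then $\frac{15}{16}m(i)+1\le m(i)$. This covers every $\epsilon\le\Delta_i$, for which $m(i)\ge16\ln8$.

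## 4 Implication to Adaptive Tradeoffs

Fong found experimentally that the cheapest value of $\gamma$ depends on the problem, and asked whether it can be found mechanically. We do not answer that question, but the proof shows that tuning $\gamma$ during a run is safe.

**Theorem 4** *Suppose that GenHS samples each hypothesis once, and in every later round samples a maximizer of some scores $s_1,\dots,s_k$ satisfying (2). The scores may depend on the history in any way. Then the algorithm is PAO and obeys the bound of theorem 3.*

**Proof:** The chain (3) uses only (2) and the maximality of $s_i$. The step from (3) to (4) and proposition 2 do not involve the strategy. □

In particular, $\gamma$ may be reset to any value in $[1,\infty]$ in every round. The value $\infty$ gives $s_h=\epsilon_h$, the strategy that samples the widest interval.

## 5 Related Work

The closest work is Fong (1995a), which contains the only earlier proof of this theorem that we know. We have not seen the accompanying thesis (Fong 1995b). The algorithm, the bound, and the plan of showing that a hypothesis of radius at most $\epsilon/2$ is never sampled again are all Fong's.

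That proof treats $\gamma=1$ by contradiction, starting from the first offending sample. One chain of three inequalities gives the auxiliary bound $\epsilon_g\le\epsilon/2$. A second chain of three uses it to show that the termination test must have passed. For general $\gamma$, the argument is repeated and one more comparison removes a factor $1/\gamma$. The passage from radii to sample counts is Fong's Proposition 4, which is stated there without proof.

The original proof is already elementary, and ours draws on the same comparisons. The simplification is that the scores put the leader and its rival on the same footing, so that both are bounded at once. The four inequalities in (3) replace the seven just described. There is no auxiliary bound on the leader, no first offending sample, and no separate step for $\gamma>1$. Line (4) supplies the omitted calculation.

Bounding a termination gap by twice the sampled radius is a known device. Gabillon et al (2012) use it for their UGapE algorithm, and Luong et al (2026, Appendix C.3) use it to bound the number of samples on every run. Those algorithms sample the wider of two candidate intervals, and the proofs split into cases according to which is wider. The LUCB algorithm (Kalyanakrishnan et al 2012) has a termination test of the same form as GenHS, but samples both the leader and its strongest rival. These results do not cover γ-IE, which may choose an interval narrower than the rival's.

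The chain (3) also resembles the usual argument that the regret of an optimistic choice is at most its confidence width (Auer et al 2002, Foster & Rakhlin 2023). That argument concerns true means and needs valid intervals, whereas (3) holds on every run. Bounding a logarithm by a linear function, as in (4), is a textbook step (Shalev-Shwartz & Ben-David 2014, Appendix A).

## 6 Conclusion

The worst case guarantee for γ-IE rests on one property: each score lies between the radius minus the lag and the radius itself. From this we obtained (1) a direct proof of Fong's theorem for all $\gamma\ge1$ at once, (2) a complete derivation of the sample count, improved by a factor $15/16$, and (3) the same guarantee when the tradeoff changes during the run.
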